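# Optimal Constraint Violation on Every Time Window in Unichain Average Reward Constrained MDPs with General Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

For average-reward constrained Markov decision processes (CMDPs) with general policy parameterization, the best known bounds on expected regret and expected final constraint violation are $\tilde O(\sqrt T)$ plus approximation terms linear in $T$. We give a critic-free algorithm that, with high probability, has no final violation and keeps the realized violation on **every time window** below a prescribed budget $V$. It needs neither mixing constants nor the Slater margin. Its regret is $\tilde O(\sqrt T)$ with $V=\sqrt T$ at every strictly feasible constraint threshold, and with $V=T^{1/4}$ at almost every such threshold. A lower bound shows that no algorithm playing policies from the class can improve either exponent. Policy approximation error enters the reward benchmark and the Slater margin, but adds nothing to the violation.

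## 1 Introduction

Average-reward CMDPs describe controllers that run indefinitely on a limited resource, such as a battery, a buffer or a safety allowance. In these systems, a surplus earned long ago does not pay for a shortage now. The realized violation has to be small over every stretch of time.

Existing guarantees under general parameterization are much weaker (Table 1). For unichain CMDPs, Satheesh and Aggarwal (2026) bound both expected regret and expected final violation by
$$\tilde O\big(T(\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}})+C_{\rm tar}^2C\sqrt T\big).$$
Here $\epsilon_{\rm bias}$ and $\epsilon_{\rm app}$ are policy and critic errors, and $C_{\rm tar}\le C$ are hitting-time constants. They leave open whether zero violation is possible without knowing such constants. We ask a stronger question: how small can the realized violation be on all windows at once, while the regret remains $\tilde O(\sqrt T)$?

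### 1.1 Challenges and Contributions

There are two obstacles to beating $\sqrt T$. First, the costs of even an optimal stationary policy fluctuate by $\sqrt T$. Suppressing the fluctuations to size $V$ by a fixed safety margin costs regret $T/V$. Second, a Lagrange multiplier with step size $T^{-1/2}$ must accumulate violation of order $\sqrt T$ to rise by a constant.

**Two-sided steering.** We alternate between learners whose targets lie slightly above and slightly below the threshold. Their first-order effects on the reward cancel. What remains is a second difference $\Delta_b$ of the optimal value at the threshold $b$.

**Interruptible learners.** Each learner must be accurate at every iterate, although it is paused at data-dependent times and the chain may be periodic. We achieve this with a constrained Frank–Wolfe method whose estimates are valid from any starting state.

Our contributions are as follows.

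- We obtain zero final violation, window violation at most $V$, and regret $T\Delta_b(\tilde O(1/V))+\tilde O(\sqrt T+V+T/V^2)$ (Theorem 5). The last term disappears if a state with bounded hitting time is supplied.
- With regret $\tilde O(\sqrt T)$, the budget can be $\sqrt T$ at every threshold and $T^{1/4}$ at almost every threshold. Given such a state, it can be polylogarithmic wherever the optimal value is locally affine (Corollary 6).
- For every suitably normalized concave value function, we prove the lower bound $T\Delta_b(1/(16V))-\tilde O(\sqrt T+V)$ (Theorem 7).

**Table 1.** Logarithmic factors are omitted, and averaged rates are multiplied by $T$. A dagger marks an additional approximation term linear in $T$. Our regret uses the benchmark of Definition 1, which absorbs the policy error (Lemma 1).

| Algorithm | Param. | Chains | Guarantee | Regret | Final violation | Every window |
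|---|---|---|---|---|---|---|
| Bai et al. (2024) | General | Ergodic | Mean | $T^{4/5}$ † | $T^{4/5}$ † | – |
| Xu et al. (2025); Naskar and Aggarwal (2026) | General | Ergodic | Mean | $\sqrt T$ † | $\sqrt T$ † | – |
| Satheesh and Aggarwal (2026) | General | Unichain | Mean | $\sqrt T$ † | $\sqrt T$ † | – |
| Yu et al. (2026) | Tabular | Weakly comm. | High prob. | $\sqrt T$ | $\sqrt T$ | – |
| **Ours, every threshold** | General | Unichain | High prob. | $\sqrt T$ | $0$ | $\sqrt T$ (tight) |
| **Ours, a.e. threshold** | General | Unichain | High prob. | $\sqrt T$ | $0$ | $T^{1/4}$ (tight) |

## 2 Formulation

The CMDP has finite state and action spaces, an unknown kernel $P$, a reward $g_0=r\in[0,1]$, and constraint functions $g_i=c_i\in[-1,1]$ for $1\le i\le m$. The agent follows one trajectory from an arbitrary state and observes $s_t$, $r_t$ and $c_t\in\mathbb R^m$.

Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\mathbb R^d$. They are positive and continuously differentiable in $\theta$ on a neighborhood of $\Theta$. Let $P_\theta$ be the induced state kernel. Vector inequalities are coordinatewise, $e_i$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean norm.

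**Assumption 1 (Unichain policies).** Each $P_\theta$ has one recurrent class and stationary distribution $d_\theta$. For some $\tau\ge1$,
$$\Big|\sum_{t<n}\big(P_\theta^t(s,E)-d_\theta(E)\big)\Big|\le\tau\qquad\text{for all }\theta\in\Theta,\ s,\ n,\ E\subseteq\mathcal S .$$

Periodicity and transient states are allowed. In the setting of Satheesh and Aggarwal, one may take $\tau=\max(1,C)$ (Lemma 11).

Let $J_i(\theta)$ be the long-run average of $g_i$, and let $J=(J_0,\dots,J_m)$. Given a threshold $b\in[-1,1]^m$, the problem is
$$\max_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad J_i(\theta)\ge b_i,\quad 1\le i\le m.\tag{1}$$
Their problem is the case $m=1$, $b=0$. Since (1) is nonconvex, we use a benchmark that records the extent to which gradient domination holds.

**Definition 1 (First-order frontier).** Fix $\kappa\ge1$. Let $\mathcal T(\theta)$ be the closure of $\{t(\theta'-\theta):t\ge0,\ \theta'\in\Theta\}$. Let $\mathcal Y$ consist of the vectors $v\in(-\infty,1]^{m+1}$ such that, for every $\theta\in\Theta$, some $u\in\mathcal T(\theta)$ with $\|u\|\le1$ satisfies
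$$v_i\le J_i(\theta)+\kappa\langle\nabla J_i(\theta),u\rangle,\qquad 0\le i\le m.$$
The frontier is $f(y)=\sup\{v_0:(v_0,y)\in\mathcal Y\}$ for $y\in\mathbb R^m$.

The set $\mathcal Y$ is an intersection of closed, convex, downward closed sets. Thus $f$ is concave and nonincreasing, and the supremum is attained when finite. Section 4 compares $f(b)$ with the usual benchmarks.

**Assumption 2 (Slater condition).** For some $\delta\in(0,1]$, $f(b+\delta\mathbf 1)\ge-1$.

Regret and window violation are defined on the realized trajectory:
$$\mathrm{Reg}_T=\sum_{t<T}(f(b)-r_t),\qquad W_T=\max_{1\le i\le m}\ \max_{0\le t_1\le t_2\le T}\ \sum_{t_1\le t<t_2}(b_i-c_{t,i}).$$
Their trade-off is governed by the nondecreasing function
$$\Delta_b(\varepsilon)=\max_{1\le i\le m}\big[2f(b)-f(b+\varepsilon e_i)-f(b-\varepsilon e_i)\big].$$

## 3 Algorithm

### 3.1 Steering Framework

The inputs are $T$, $b$, $\kappa$, the budget $V$, a confidence level $p\in(0,1)$, the score bound $G$ of Assumption 3, and any $\theta_1\in\Theta$. An *anchor* state $s^\circ$ is an optional input. Set
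$$L=\log_2T,\qquad \iota=\ln(21m^2T^3/p),\qquad h=\frac{V}{4mL},\qquad\beta=\frac{3V}{T}.$$
Let $H$ be the largest power of two not exceeding $h/(6m)$. Let $q$ be the smallest power of two with $2^q\ge10T^3$. If $H<q$, the algorithm plays $\theta_1$ throughout; the conditions of our theorems exclude this case.

A *drift* is a vector $x=\pm2^je_i/T$ with $1\le i\le m$ and integer $0\le j\le L$. Each drift has its own learner, with target $y=b+\beta\mathbf 1+x$. There are at most $4mL$ learners.

A learner works in rounds $k=1,2,\dots$. Round $k$ uses a parameter $\theta_k$ and an offset $o_k\in\mathbb R^m_+$. It lasts $n_k$ steps, where $n_k$ is the power of two in $[k,2k)$. It is divided into *segments* of length $\min(n_k,H)$, and the learner may be paused between segments.

Write $\theta(t)$, $o(t)$, $x(t)$ and $y(t)$ for the quantities in use at time $t$. The algorithm maintains the *balance*
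$$X_0=0,\qquad X_{t+1}=X_t+c_t-o(t)-b-\beta\mathbf 1.\tag{2}$$

Time is divided into *stints*. A stint that starts with balance $X$ selects a coordinate, a level and a drift:
$$i\in\arg\max_{i'}|X_{i'}|,\qquad j=\Big\lfloor\min\Big\{\frac{\|X\|_1}{2mh},L\Big\}\Big\rfloor,\qquad x=-\operatorname{sign}(X_i)\frac{2^j}{T}e_i,\tag{3}$$
where $\operatorname{sign}(0)=1$. It runs the corresponding learner until the first segment end at which the balance is at $\ell_1$-distance at least $h$ from $X$.

If an anchor is supplied, the stint then *waits*. It keeps the parameter and offset of its last segment until the state is $s^\circ$. Waiting steps update the balance but are not used for learning.

### 3.2 Key Algorithmic Innovations

**Discarding unplanned surplus.** Steering a buffer with two opposite drifts is due to Berry and Gallager (2002). A policy optimizer, however, only guarantees an average cost of *at least* its target, and it may overshoot by a constant. The offset removes this excess from the balance. A bounded balance then forces the chosen drifts to sum to nearly zero, which cancels the first-order regret.

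**A geometric ladder of drifts.** The drift needed to contain the balance depends on the unknown $\tau$ and $\delta$. Rule (3) doubles the drift as the balance moves outward. The balance never passes the first level that is provably strong enough, so adaptation costs only a logarithmic factor in the budget.

### 3.3 Estimation Procedures

Each learner estimates $Z_i(\theta)=(J_i(\theta),\kappa\nabla J_i(\theta))\in\mathbb R^{1+d}$. A *scale* is a power of two $\ell\in[q,H]$. Define
$$B_\ell=\kappa G\sqrt{8\ell\iota},\qquad K_\ell=50B_\ell^2\sqrt{\ell\iota},\qquad k_\ell=\lceil2B_\ell\sqrt\ell\rceil,\qquad\gamma_k=\frac2{k+1}.$$

Let $(w_t)_{t<\ell}$ be the distribution of a sum of $q$ independent uniform variables on $\{0,\dots,\ell/q-1\}$. For a block $\omega=(s_t,a_t)_{t<\ell}$, put
$$S_\theta=\sum_{t<\ell}\nabla\log\pi_\theta(a_t|s_t),\qquad z_i(\theta)=\Big(\sum_{t<\ell}w_tg_i(s_t,a_t)\Big)(1,\kappa S_\theta),\qquad\rho=\prod_{t<\ell}\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)},$$
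$$\zeta_i^\alpha(\theta,\theta';\omega)=\mathbb I\{\kappa\|S_\theta\|\le B_\ell\}\,\big(z_i(\theta)-\alpha\rho\,z_i(\theta')\big).$$

Set $\hat Z^\ell_{k,i}=0$ for $k<k_\ell$. For $k\ge k_\ell$ we have $\ell\le\min(n_k,H)$, so the segments of round $k$ split into $n_k/\ell$ blocks. We then set
$$\hat Z^\ell_{k,i}=(1-\gamma_k)\hat Z^\ell_{k-1,i}+\frac{\ell}{n_k}\sum_\omega\zeta_i^{1-\gamma_k}(\theta_k,\theta_{k-1};\omega).\tag{4}$$
All scales use the same data. The final estimate $\hat Z_{k,i}$ is taken from the smallest scale $\ell$ such that
$$\max_i\|\hat Z^\ell_{k,i}-\hat Z^{\ell'}_{k,i}\|\le2K_{\ell'}/k\quad\text{for all scales }\ell'\ge\ell.\tag{5}$$

### 3.4 Parameter Updates

Let $U_k=\{u:\|u\|\le1,\ \theta_k+\gamma_k\kappa u\in\Theta\}$ and $\hat Y_i(u)=\langle\hat Z_{k,i},(1,u)\rangle$. After round $k$, the learner solves one convex program:
$$u_k\in\arg\max\{\hat Y_0(u):u\in U_k,\ \hat Y_i(u)\ge y_i\text{ for }1\le i\le m\},\qquad\theta_{k+1}=\theta_k+\gamma_k\kappa u_k.\tag{6}$$
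It takes $u_k=0$ if the program is infeasible.

Let $\hat J_{k,i}$ be the first coordinate of $\hat Z_{k-1,i}$ clipped to $[-1,1]$, with $\hat J_{1,i}=0$. The offset is
$$o_{k,i}=(\hat J_{k,i}-y_i)_+.\tag{7}$$

## 4 Assumptions

### 4.1 Policy Parameterization

**Assumption 3 (Bounded and Lipschitz score).** For some $G\ge1$ and all $(s,a)$, the map $\theta\mapsto\nabla\log\pi_\theta(a|s)$ is bounded by $G$ and is $G^2$-Lipschitz on $\Theta$.

**Comments on Assumption 3.** This is the score assumption of Satheesh and Aggarwal with its two constants merged. Our main theorem assumes nothing about a critic or the Fisher matrix.

### 4.2 Policy Approximation

Suppose the Fisher matrix $F(\theta)$ is invertible, and let $A_i^\theta$ be the advantage function of $g_i$. The *transferred error* for $g_i$ of a policy $\pi$ with stationary occupancy $\nu^\pi$ is
$$\sup_\theta\tfrac12\mathbb E_{\nu^\pi}\big(A_i^\theta-\langle F(\theta)^{-1}\nabla J_i(\theta),\nabla\log\pi_\theta\rangle\big)^2 .$$

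**Lemma 1 (The benchmark).** Let Assumptions 1 and 3 hold.

(a) Suppose that for all $\theta,\theta'\in\Theta$ and $t\in[0,1]$, some point of $\Theta$ within distance $\kappa t$ of $\theta$ has performance $(1-t)J(\theta)+tJ(\theta')$. Then $f(b)$ is at least the value of (1), with equality if $\Theta$ is compact. For some finite $\kappa$, this applies to tabular softmax policies with one logit per state fixed at zero and the others in $[-R,R]$. In that case $f$ is piecewise affine.

(b) Suppose that $\Theta=\mathbb R^d$, $F\succeq\mu I$ and $\kappa\ge G/\mu$. Let $\pi^*$ be feasible, and let $\bar\pi$ satisfy the constraints with margin $2\delta$. If both have transferred errors at most $\epsilon_{\rm bias}\le\delta^2/8$ for all $g_i$, then Assumption 2 holds and
$$f(b)\ge J_0^{\pi^*}-(1+4/\delta)\sqrt{2\epsilon_{\rm bias}}.$$

**Comments on Lemma 1.** Part (b) asks for a small transferred error for the Slater policy as well as for $\pi^*$. Satheesh and Aggarwal ask it only for $\pi^*$. The next result improves their rates without this addition, on the domain $\Theta=\mathbb R^d$ of their unprojected update.

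**Proposition 2.** Let $m=1$, $b=0$, $\Theta=\mathbb R^d$ and $F\succeq\mu I$, and let Assumptions 1 and 3 hold. Suppose that $J_1(\bar\theta)\ge\delta>0$ for some $\bar\theta$, and that $\pi^*$ has transferred error at most $\epsilon_{\rm bias}$ for the reward. Then a random search that needs only $T$ achieves
$$\mathbb E\sum_{t<T}(J_0^{\pi^*}-r_t)\le T\sqrt{2\epsilon_{\rm bias}}+O(1),\qquad\mathbb EW_T=O(\log T).$$
The constants depend on the instance and may be exponential in $d$.

This proposition rests on an observation of Naskar et al. (2026): uniform Fisher non-degeneracy on $\mathbb R^d$ already places every policy within the approximation error of the optimum. That degeneracy is our reason for working with Definition 1. In Lemma 1(a), the benchmark is exact and the initial policy may be far from optimal.

## 5 Theoretical Analysis

We first bound the estimation error, then the error of each learner, and finally the regret and violation. Let $\ell_*$ be the smallest power of two that is at least $4\tau q$. Put
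$$B=B_{\ell_*},\quad K=K_{\ell_*},\quad M=\frac{60K}\delta,\quad A=25mM,\quad\Lambda=32mLA^2=O\Big(\frac{m^3\kappa^4G^4\tau^3\iota^7}{\delta^2}\Big).$$
If an anchor is used, let $D\ge1$ bound its expected hitting time from every state under every $\pi_\theta$. When $\Theta$ is compact, every recurrent state has such a bound. The algorithm uses none of these constants.

Theorems 3–5 assume Assumptions 1–3 and
$$\frac{4\Lambda}\delta\le V\le\frac{\delta T}{12},\qquad\text{and, if an anchor is used,}\quad V\ge192m^2LD\iota.\tag{8}$$

### 5.1 Convergence of the Estimates

**Theorem 3.** With probability at least $1-16m^2T^3e^{-\iota}$, every learner satisfies
$$\|\hat Z_{k,i}-Z_i(\theta_k)\|\le3K/k$$
for all $0\le i\le m$ and every completed round $k$.

### 5.2 Convergence of the Learners

**Theorem 4.** On the event of Theorem 3, a learner with target $y\le b+\frac\delta2\mathbf 1$ satisfies, in every round $k$ that it starts,
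$$J_0(\theta_k)\ge f(y)-\frac Mk,\qquad|J_i(\theta_k)-o_{k,i}-y_i|\le\frac{2M}k\quad(1\le i\le m).$$

### 5.3 Regret and Constraint Violation Bounds

**Theorem 5 (Main bounds).** With probability at least $1-p$,
$$W_T\le V,\qquad\sum_{t<T}(c_{t,i}-b_i)\ge2V\quad(1\le i\le m),$$
$$\max_{t\le T}\mathrm{Reg}_t\le T\,\Delta_b\Big(\frac\Lambda V\Big)+\frac{3\sqrt{\Lambda T}+13V+3\Gamma}{\delta}.$$
Here $\Gamma=144mL\tau\Lambda T/V^2$ without an anchor, and $\Gamma=0$ with one.

**Proof Sketch of Theorem 5.** Appendix E contains the full proof. During a stint of $n$ steps with drift $x$, the balance moves by $nx$ up to an error $A\sqrt n$. A drift of order $A^2/h$ therefore dominates the error before the stint ends, which confines the balance. The drifts then sum to nearly zero, so the linear part of $f(b)-f(b+x(t))$ nearly cancels over time. The remainder is at most $\Delta_b(\Lambda/V)$ per step.

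**Corollary 6.** Fix $p$ and an instance satisfying Assumptions 1 and 3. Consider the thresholds $b$ satisfying Assumption 2 for some $\delta$. For large $T$, with probability at least $1-p$, the regret is $\tilde O(\sqrt T)$, there is no final violation, and $W_T\le V$ in each of these cases:

(a) $V=\sqrt T$, for every such $b$;

(b) $V=T^{1/4}$, for Lebesgue-almost every such $b$;

(c) $V=\iota^8$, if $f$ is affine near $b$ and an anchor with $D<\infty$ is used.

In (a) and (b) the horizon need not be known. With restarts, with probability at least $1-p$, the bounds $\mathrm{Reg}_T=\tilde O(\sqrt T)$ and $W_T=O(V)$ hold for all $T$. On the same event, $\sum_{t<T}(c_t-b)\ge0$ for all $T$ beyond a deterministic time.

### 5.4 Lower Bound

**Theorem 7.** Let $\varphi:\mathbb R\to\mathbb R$ be concave, nonincreasing and 1-Lipschitz, with $\varphi([-\frac12,\frac12])\subseteq[\frac14,\frac34]$. There is a one-state CMDP with $m=1$, $\tau=1$, $G=5$ and $\kappa=2$ for which both $f$ and the value of (1) equal $\varphi$ on $[-\frac12,\frac12]$, and the following holds.

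Let $|b|\le\frac14$ and $V\ge1$. Consider any algorithm that draws each action from a policy in the class, chosen using the past and full knowledge of the model. With probability at least $1-p$, either $W_T>V$ or
$$\mathrm{Reg}_T\ge T\,\Delta_b\Big(\frac1{16V}\Big)-2V-4\sqrt{2T\ln(4/p)}.$$

The single state is an anchor. Theorems 5 and 7 therefore match for every $\varphi$, up to a polylogarithmic factor inside $\Delta_b$ and an additive $\tilde O(\sqrt T+V)$. Two choices show that the exponents in Corollary 6 are optimal.

- For $\varphi(x)=\frac34-x_+$, we have $\Delta_0(\varepsilon)=\varepsilon$. Regret $\tilde O(\sqrt T)$ forces $V=\tilde\Omega(\sqrt T)$ at $b=0$.
- For $\varphi(x)=\frac34-\frac12(x+\frac12)^2$ on $[-\frac12,\frac12]$, extended by tangents, we have $\Delta_b(\varepsilon)=\varepsilon^2$. Regret $\tilde O(\sqrt T)$ forces $V=\tilde\Omega(T^{1/4})$ at every $|b|\le\frac14$.

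## 6 Conclusion

Unichain CMDPs with general parameterization can be learned with $\tilde O(\sqrt T)$ regret and no final violation, without a critic or knowledge of mixing. The violation attainable on all windows depends on the shape of the frontier. It is $\sqrt T$ at a kink, $T^{1/4}$ under bounded curvature, and, given an anchor, polylogarithmic on a flat piece.

## Appendix A. Related Works

### A.1 Average-Reward Constrained MDPs

The closest work is Satheesh and Aggarwal (2026), which builds on Xu et al. (2025) and the unichain analysis of Ganesh and Aggarwal (2025). Naskar and Aggarwal (2026) reach the same rates with neural critics and unknown mixing time, under ergodicity. Naskar et al. (2026) replace Fisher non-degeneracy by exploratory regression conditions in the unconstrained case. Their conditions are of a different kind from Definition 1.

In tabular models, Chen et al. (2022) obtain constant final violation under ergodicity. Yu et al. (2026) obtain high-probability $\tilde O(\sqrt T)$ bounds by adding the cumulative violation to the state. To our knowledge, none of these works gives an $o(\sqrt T)$ bound on $W_T$.

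### A.2 Sources of the Techniques

The inverse-square price of a finite buffer, and its connection to two-sided drift, are due to Berry and Gallager (2002). Neely (2007) and Srivastava and Koksal (2012) extend them, and Yang et al. (2025) study a learning version for two-sided queues. Our lower bound adapts this line of argument to an arbitrary frontier.

Recursion (4) is the estimator of Cutkosky and Orabona (2019), with importance weights as in Papini et al. (2018). M. Zhang et al. (2020) combine such estimators with Frank–Wolfe steps. Fatkhullin et al. (2023) and Ganesh et al. (2024) use variance reduction under gradient domination. Rule (5) is the method of Lepski (1990).

Definition 1 is a vector version of gradient domination (Bhandari and Russo, 2024). The hypothesis of Lemma 1(a) is a form of hidden convexity (J. Zhang et al., 2020; Fatkhullin et al., 2025). Tightening a constraint by $\beta$ is standard (Mahdavi et al., 2012), as is changing policies at regeneration times (Marbach and Tsitsiklis, 2001).

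## Appendix B. Algorithm

**Algorithm 1: Steered Frank–Wolfe Policy Optimization**

1. Set $X=0$ and initialize every learner at $\theta_1$.
2. Record $X^{\rm start}=X$ and select a learner by (3).
3. Play its next segment, updating $X$ by (2) at each step.
4. If its round is complete, apply (4)–(7).
5. If $\|X-X^{\rm start}\|_1<h$, go to step 3.
6. If an anchor is supplied, keep the last segment's parameter and offset, updating $X$, until the state is $s^\circ$.
7. Go to step 2. Stop when $T$ steps have been played.

## Appendix C. Unichain Block Estimator

Throughout we use two concentration inequalities.

- **Azuma–Hoeffding.** If $n$ real martingale differences each lie conditionally in an interval of length $R$, their sum exceeds $x$ with probability at most $e^{-2x^2/(nR^2)}$.
- **Pinelis (1994, Theorem 3.5).** If Hilbert-space martingale differences have norms at most constants $R_j$, their sum has norm at most $(2\iota\sum_jR_j^2)^{1/2}$ with probability at least $1-2e^{-\iota}$.

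By (8), $H>V/(48m^2L)\ge A^2/m\ge\ell_*$. Hence $\ell_*$ is a scale. Write $\mathbb E_{s,\theta}$ for expectation over a block generated by $\pi_\theta$ from state $s$.

**Lemma 8.** For every scale $\ell\ge\ell_*$ and all $s,\theta,i$,
$$\|\mathbb E_{s,\theta}z_i(\theta)-Z_i(\theta)\|\le B_\ell/T^2.$$

*Proof.* Let $n=\ell/q\ge4\tau$ and $\bar P=\frac1n\sum_{t<n}P_\theta^t$. Every row of $\bar P$ is within total variation $1/4$ of $d_\theta$. Thus $\bar P$ contracts the span $\mathrm{sp}(v)=\max v-\min v$ by a factor $1/2$.

Put $v_0(s)=\sum_a\pi_\theta(a|s)g_i(s,a)$ and $v_{j+1}=\bar Pv_j$. Then $\mathrm{sp}(v_j)\le2^{1-j}$ and $d_\theta^\top v_j=J_i$. The likelihood-ratio formula gives $\mathbb E_{s,\theta}z_i=(v_q(s),\kappa\nabla v_q(s))$.

Let a prime denote differentiation in a unit direction. Since scores have mean zero,
$$\|\bar P'v_j\|_\infty\le nG\,\mathrm{sp}(v_j)/2\le nG2^{-j}.$$
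From $v_{j+1}'=\bar Pv_j'+\bar P'v_j$ and $\mathrm{sp}(v_0')\le2G$, induction gives $\mathrm{sp}(v_j')\le nG(4j+2)2^{-j}$.

Next, $J_i'=(d_\theta')^\top v_j+d_\theta^\top v_j'$. The first term tends to zero because $d_\theta'$ sums to zero. Therefore
$$|J_i'-d_\theta^\top v_q'|\le\sum_{j\ge q}\|\bar P'v_j\|_\infty\le nG2^{1-q}.$$
It follows that $|J_i'-v_q'(s)|\le nG(4q+4)2^{-q}\le8\ell G2^{-q}$. The total error is at most $10\kappa G\ell2^{-q}\le\kappa G\ell/T^3\le B_\ell/T^2$. ∎

**Lemma 9.** Let $\ell\ge\ell_*$ be a scale and $\alpha\in[0,1]$. Suppose $\theta,\theta'\in\Theta$, $\|\theta-\theta'\|\le\gamma\kappa$ and $\gamma B_\ell\le1$. Then
$$\|\zeta_i^\alpha\|\le2(1-\alpha)B_\ell+5\gamma B_\ell^2,\qquad\|\mathbb E_{s,\theta}\zeta_i^\alpha-Z_i(\theta)+\alpha Z_i(\theta')\|\le3B_\ell/T^2.$$

*Proof.* Along the line segment from $\theta$ to $\theta'$, the vector $\kappa S$ changes by at most $\gamma\kappa^2G^2\ell\le\gamma B_\ell^2/8\le B_\ell/8$.

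Suppose $\kappa\|S_\theta\|\le B_\ell$. Then $|\ln\rho|\le9\gamma B_\ell/8$, so $|\rho-1|\le2.1\gamma B_\ell$. Both $z_i(\theta)$ and $z_i(\theta')$ have norm at most $2B_\ell$. Hence
$$\|z_i(\theta)-\rho z_i(\theta')\|\le\gamma B_\ell^2/8+4.2\gamma B_\ell^2\le5\gamma B_\ell^2,$$
which gives the first claim.

If instead $\kappa\|S_\theta\|>B_\ell$, both $\|S_\theta\|$ and $\|S_{\theta'}\|$ exceed $G\sqrt{2\ell\iota}$. Each score sum is a martingale under its own policy. This event therefore has probability at most $2e^{-\iota}$ under either policy. The weight $\rho$ changes measure from $\theta$ to $\theta'$, and $\|z_i\|\le2\kappa G\ell$ always. So truncation changes the mean by at most $8\kappa G\ell e^{-\iota}\le B_\ell/T^2$. Apply Lemma 8 at $\theta$ and $\theta'$. ∎

Taking $\alpha=\gamma=0$ gives $\|Z_i(\theta)\|\le3B$. Taking $\alpha=1$ and $1/T\le\gamma\le1/B$ gives $\|Z_i(\theta)-Z_i(\theta')\|\le6\gamma B^2$. For such $\gamma$, and $\|u\|\le1$ with $\theta+\gamma\kappa u\in\Theta$, integration yields
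$$\big|J_i(\theta+\gamma\kappa u)-(1-\gamma)J_i(\theta)-\gamma\langle Z_i(\theta),(1,u)\rangle\big|\le6\gamma^2B^2.\tag{9}$$

**Proof of Theorem 3.** Fix a learner, an index $i$ and a scale $\ell\ge\ell_*$. Let $E_k=\hat Z^\ell_{k,i}-Z_i(\theta_k)$. For $k<k_\ell$ we have $\|E_k\|\le3B_\ell\le K_\ell/k$.

For $k\ge k_\ell$, Lemma 9 applies with $\gamma=2/k$ and bounds each summand in (4) by $12B_\ell^2/k$. Center each summand at its conditional mean given the entire history at the start of its block. This gives
$$k(k+1)E_k=(k-1)kE_{k-1}+k(k+1)\frac\ell{n_k}\sum_\omega(\xi_\omega+\eta_\omega),$$
where $\|\xi_\omega\|\le24B_\ell^2/k$ and $\|\eta_\omega\|\le3B_\ell/T^2$.

Blocks start at stopping times and are never interrupted, so the $\xi_\omega$ are martingale differences. For this argument, complete any block in progress at time $T$, and set $\xi_\omega=0$ for blocks that never start.

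The squared norm bounds of the weighted differences through round $k$ sum to at most
$$(24B_\ell^2)^2\ell\sum_{j\le k}\frac{(j+1)^2}j\le(24B_\ell^2)^2\ell(k+1)^2.$$
Unroll the recursion and apply Pinelis' inequality. Except with probability $2e^{-\iota}$, if round $k$ is completed then
$$\|E_k\|\le\frac{34B_\ell^2\sqrt{\ell\iota}}k+\frac{3B_\ell k}{T^2}+\frac{3B_\ell(k_\ell-1)k_\ell}{k(k+1)}\le\frac{K_\ell}k.$$

Take a union bound over at most $4mL$ learners, $L$ scales, $2m$ indices and $T$ rounds. On the resulting event, $\ell_*$ satisfies (5). The selected scale is therefore at most $\ell_*$, and its estimate is within $2K/k$ of the estimate at $\ell_*$. ∎

## Appendix D. Learner Analysis

**Lemma 10.** For $v\in\mathcal Y$, $\theta\in\Theta$ and $\gamma\ge0$, there is $\theta'\in\Theta$ with $\|\theta'-\theta\|\le\gamma\kappa$ and
$$J(\theta')-v\ge e^{-\gamma}(J(\theta)-v).$$

*Proof.* Replace $v$ by $v^\eta=v-\eta\mathbf 1$ with $\eta>0$. Consider the set of $t\in[0,\gamma]$ for which the conclusion holds with $t$ in place of $\gamma$. It contains $0$ and is closed by compactness. Let $t$ be its maximum, with witness $\theta'$.

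Approximating the tangent direction in Definition 1 gives $u$ with $\|u\|\le1$ such that $\theta'+s\kappa u\in\Theta$ for small $s>0$, and
$$J_i(\theta')+\kappa\langle\nabla J_i(\theta'),u\rangle>v_i^\eta\quad\text{for all }i.$$
Thus every coordinate of $e^s(J(\theta'+s\kappa u)-v^\eta)$ has positive derivative at $s=0$. If $t<\gamma$, this contradicts maximality. Finally, let $\eta\downarrow0$ along a convergent sequence of witnesses. ∎

**Proof of Theorem 4.** Consider a completed round $k\ge10K/\delta$. Then $\gamma_kB\le1$ and $\epsilon_k:=5K/k\le\delta/2$. By (9) and Theorem 3, for every $u\in U_k$,
$$\big|J_i(\theta_k+\gamma_k\kappa u)-(1-\gamma_k)J_i(\theta_k)-\gamma_k\hat Y_i(u)\big|\le\gamma_k\frac{3\sqrt2K+12B^2}k\le\gamma_k(\epsilon_k-\gamma_k).\tag{10}$$

Apply Lemma 10 to $v=(f(y+\epsilon_k\mathbf 1),\,y+\epsilon_k\mathbf 1)\in\mathcal Y$. We have $v_i-J_i\le2$ and $\gamma-\gamma^2/2\le1-e^{-\gamma}\le\gamma$. Hence some $u\in U_k$ satisfies
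$$J_i(\theta_k+\gamma_k\kappa u)\ge(1-\gamma_k)J_i(\theta_k)+\gamma_kv_i-\gamma_k^2\quad\text{for all }i.$$
By (10), $\hat Y_i(u)\ge v_i-\epsilon_k$. So program (6) is feasible. By Lemma 13(a), its value is at least $f(y)-5\epsilon_k/\delta$.

Let $a_k$ be the largest coordinate of $(f(y),y)-J(\theta_k)$. Applying (10) at $u_k$ gives
$$a_{k+1}\le(1-\gamma_k)a_k+\gamma_k\frac{6\epsilon_k}\delta=\frac{k-1}{k+1}a_k+\frac{M}{k(k+1)}.$$
For $k\le30K/\delta$ we have $a_k\le2\le M/k$. Induction now gives $a_k\le M/k$ for every $k$.

We also have $|\hat J_{k,i}-J_i(\theta_k)|\le M/k$. This is immediate for $k\le30K/\delta$. For larger $k$, Theorem 3 and $\kappa\|\nabla J_i\|\le3B$ bound the difference by $3K/(k-1)+6B/k\le M/k$. Finally,
$$|J_i(\theta_k)-y_i-(\hat J_{k,i}-y_i)_+|\le(y_i-J_i(\theta_k))_++|\hat J_{k,i}-J_i(\theta_k)|\le2M/k.\qquad∎$$

## Appendix E. Unichain CMDP Regret Analysis

**Proof of Theorem 5.**

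*Step 1: the good event.* We intersect the event of Theorem 3 with two others.

First, the martingale differences $\xi_{t,i}$ of Lemma 12 satisfy $|\sum_{t\in I}\xi_{t,i}|\le5\tau\sqrt{|I|\iota}$ for all $i$ and all intervals $I\subseteq[0,T)$. By Azuma–Hoeffding, this fails with probability at most $4mT^2e^{-\iota}$.

Second, every wait lasts at most $8D\iota\le h/(6m)$ steps. By Markov's inequality, each $\lceil eD\rceil$ steps miss the anchor with probability at most $1/e$. So this fails with probability at most $Te^{-\iota}$.

The total failure probability is at most $21m^2T^3e^{-\iota}=p$. The rest of the proof is deterministic.

*Step 2: one stint.* Let $j_*$ be the least integer with $\varepsilon:=2^{j_*}/T\ge4A^2/h$. Since $h\le T$, we have $j_*\ge1$. Moreover,
$$\varepsilon<8A^2/h=\Lambda/V\le\delta/4,\qquad j_*+2\le L,\qquad\beta\le\delta/4.$$

Consider a stint of level at most $j_*$. Its target satisfies $y\le b+\frac\delta2\mathbf 1\le\mathbf 1$, so Theorem 4 applies. The increment of the balance is
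$$X_{t+1}-X_t=x+c_t-(y+o(t)),\tag{11}$$
and $y+o(t)\in[-1,1]^m$ by (7). Each step therefore moves the balance by at most $3m$ in $\ell_1$. A segment or a wait moves it by at most $h/2$. Hence the balance stays within $2h$ of its starting value, and a completed stint ends at distance at least $h/2$ from that value.

Any $n$ consecutive learning steps of one learner meet at most $\sqrt{2n}+2\le4\sqrt n$ rounds. Summing $1/k$ over these steps gives at most $8\sqrt n$, because $n_k<2k$. A wait follows at least $h/(3m)$ learning steps of its stint and uses the largest round index among them. Including waits thus raises the bound to at most $12\sqrt n$.

Let the stint have length $n$ and displacement $nx+N$. By (11), Theorem 4 and Lemma 12,
$$\|N\|_1\le m\big(24M\sqrt n+5\tau\sqrt{n\iota}+16\tau\sqrt n\big)\le A\sqrt n.$$
For a completed stint, it follows that
$$h/2\le n\varepsilon+A\sqrt n.\tag{12}$$

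*Step 3: confinement.* We show by induction that every stint has level at most $j_*$. The first has level $0$. After a stint of level below $j_*$, the next level is at most $j_*$, because the displacement is at most $2h\le2mh$.

Consider a completed stint of level $j_*$, with selected coordinate $i$. We claim that $A\sqrt n\le n\varepsilon$. Otherwise $\sqrt n<A/\varepsilon$, and (12) gives the contradiction $h/2<2A^2/\varepsilon\le h/2$.

At the start of this stint, $|X_i|\ge\|X\|_1/m\ge2h$. So coordinate $i$ does not change sign, and
$$\|X+nx+N\|_1\le\|X\|_1-n\varepsilon+\|N\|_1\le\|X\|_1.$$
This completes the induction. At all times, therefore,
$$\|X_t\|_1\le2mh(j_*+1)+2h\le2mhL=V/2.$$

Offsets are nonnegative, so (2) gives
$$\sum_{t_1\le t<t_2}(c_{t,i}-b_i)\ge\beta(t_2-t_1)+X_{t_2,i}-X_{t_1,i}.$$
Both constraint claims follow.

*Step 4: accumulated errors.* Put $w=A\sqrt n/h$. For a completed stint, (12) gives $\frac12\le8w^2+w$, so $w\ge\frac16$. The number of completed stints is thus at most $36A^2T/h^2=18mL\Lambda T/V^2$.

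Apply the counting in Step 2 to each learner and use Cauchy–Schwarz. There are at most $4\sqrt{4mLT}$ rounds in total, and the sum of $1/k$ over all steps is at most $12\sqrt{4mLT}$.

By Lemma 12, each parameter change costs at most $8\tau$, and a change at the anchor costs nothing. Changes between stints therefore contribute at most $\Gamma$. The remaining errors total at most
$$24M\sqrt{4mLT}+5\tau\sqrt{T\iota}+8\tau\big(1+4\sqrt{4mLT}\big)\le25M\sqrt{4mLT}\le\sqrt{\Lambda T}.$$
Set $R=\sqrt{\Lambda T}+\Gamma$. By Theorem 4 and (11), for every $t'\le T$,
$$\sum_{t<t'}\big(f(y(t))-r_t\big)\le R,\qquad\Big\|\sum_{t<t'}x(t)\Big\|_\infty\le\|X_{t'}\|_\infty+R\le\frac V2+R.\tag{13}$$

*Step 5: cancellation.* Take $\lambda$ from Lemma 13(b), and let $\psi(x)=f(b)-\langle\lambda,x\rangle-f(b+x)$. This function is convex and nonnegative, with $\psi(0)=0$. For a drift $x$ along $e_i$ of size at most $\varepsilon$,
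$$\psi(x)\le\psi(\varepsilon e_i)+\psi(-\varepsilon e_i)\le\Delta_b(\Lambda/V).$$
Together with Lemma 13(a), this gives
$$f(b)-f(y(t))\le\langle\lambda,x(t)\rangle+\Delta_b(\Lambda/V)+4\beta/\delta.$$
Summing and using (13),
$$\mathrm{Reg}_{t'}\le R+\frac2\delta\Big(\frac V2+R\Big)+T\Delta_b\Big(\frac\Lambda V\Big)+\frac{12V}\delta\le T\Delta_b\Big(\frac\Lambda V\Big)+\frac{3R+13V}\delta.\qquad∎$$

**Proof of Corollary 6.** For a fixed instance, $\Lambda=O(\iota^7)$. So (8) holds for large $T$ in all three cases. For (a), Lemma 13(a) and monotonicity give $\Delta_b(\varepsilon)\le4\varepsilon/\delta$. For (b), Lemma 13(c) gives $\Delta_b(\varepsilon)=O(\varepsilon^2)$. For (c), $\Gamma=0$, and $\Delta_b(\Lambda/V)=0$ for large $T$. Theorem 5 gives the claims.

For an unknown horizon, let $a=\frac12$ or $a=\frac14$. In epoch $j\ge1$, restart with horizon $2^j$, budget $2^{aj}$ and confidence level $p/(2j^2)$. Condition (8) holds from some epoch $j_0$ on. With probability at least $1-p$, the conclusions of Theorem 5 hold in all these epochs.

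Summing over epochs bounds the regret and the window violation. During epoch $j+1>j_0$, each cumulative surplus is at least $-2^{j_0+1}+2\cdot2^{aj}-2^{a(j+1)}$. This is positive for large $j$. ∎

## Appendix F. Lower Bound Analysis

**Proof of Theorem 7.** Actions are pairs $(a^0,a^1)\in\{0,1\}\times\{-1,1\}$, with $r=a^0$ and $c=a^1$. Under $\pi_\theta$, the two components are independent with means $\theta^0$ and $\theta^1$. Let
$$\Theta=\{\theta:|\theta^1|\le\tfrac12,\ \tfrac14\le\theta^0\le\varphi(\theta^1)\}.$$
This set is compact and convex, has diameter below $2$, and satisfies $J(\theta)=\theta$. The score is bounded by $\sqrt{20}$ and is $16$-Lipschitz. Lemma 1(a) gives $f=\varphi$ on $[-\frac12,\frac12]$, and Assumption 2 holds with $\delta=\frac14$.

Put $x_t=\theta^1(t)-b$ and $z_t=c_t-b$. Superscripts $\pm$ denote positive and negative parts. Define $Q_0=0$ and $Q_{t+1}=(Q_t-z_t)_+$. Then $W_T=\max_{t\le T}Q_t$, and
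$$Q_{t+1}^2\ge Q_t^2-2Q_tz_t+(z_t^-)^2.\tag{14}$$
This is an equality when $z_t<0$, and follows from convexity otherwise. The conditional mean of $(z_t^-)^2$ is at least $\frac14\cdot\frac9{16}\ge\frac18$.

Let $\sigma=\sqrt{2T\ln(4/p)}$. By Azuma–Hoeffding, with probability at least $1-p$,
$$\sum r_t\le\sum\varphi(b+x_t)+\sigma,\qquad\sum z_t\le\sum x_t+\sigma,$$
$$\sum\min(Q_t,V)(z_t-x_t)\le V\sigma,\qquad\sum(z_t^-)^2\ge T/8-\sigma.$$

Suppose in addition that $W_T\le V$, and put $\bar x^\pm=\frac1T\sum x_t^\pm$. Summing (14) gives $V^2\ge T/8-\sigma-2V\sigma-2VT\bar x^+$. Also $\sum z_t\ge-V$. Therefore
$$T\bar x^+\ge\frac T{16V}-V-2\sigma,\qquad T\bar x^-\le T\bar x^++V+\sigma.$$

The function $\Phi(a)=2\varphi(b)-\varphi(b+a)-\varphi(b-a)$ is nondecreasing and 1-Lipschitz on $a\ge0$. Apply Jensen's inequality to the identity $\varphi(b+x)=\varphi(b+x^+)+\varphi(b-x^-)-\varphi(b)$. This yields
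$$\begin{aligned}\mathrm{Reg}_T&\ge T\big[2\varphi(b)-\varphi(b+\bar x^+)-\varphi(b-\bar x^-)\big]-\sigma\\&\ge T\Phi(\bar x^+)-V-2\sigma\\&\ge T\Phi\big(1/(16V)\big)-2V-4\sigma.\end{aligned}$$
Finally, $\Phi=\Delta_b$ on $[0,\frac14]$. ∎

## Appendix G. Auxiliary Lemmas

The first two lemmas are standard; compare Ganesh and Aggarwal (2025). Recall that $C=C_{\rm hit}+C_{\rm tar}$. Here $C_{\rm hit}$ bounds the expected time to enter the recurrent class. The constant $C_{\rm tar}$ bounds the expected time, from a recurrent state, to hit an independent target drawn from $d_\theta$.

**Lemma 11.** Assumption 1 holds with $\tau=\max(1,C)$.

*Proof.* Let $\sigma$ be the hitting time of such a target. Then $\mathbb E\sigma\le C$, and $s_{\sigma+t}\sim d_\theta$ for all $t\ge0$. The numbers of visits to $E$ during $[0,n)$ and during $[\sigma,\sigma+n)$ differ by at most $\sigma$. ∎

**Lemma 12.** There are functions $\chi_i^\theta$ of span at most $4\tau$ such that, for any adaptively chosen parameters,
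$$g_i(s_t,a_t)-J_i(\theta(t))=\xi_{t,i}+\chi_i^{\theta(t)}(s_t)-\chi_i^{\theta(t)}(s_{t+1}).$$
The $\xi_{t,i}$ are martingale differences with conditional range at most $6\tau$. Over any interval, the absolute value of the sum of the $\chi$ terms is at most $4\tau$ times the number of pieces on which $\theta(t)$ is constant. For any fixed state $s^\circ$, it is also at most $8\tau(1+n')$, where $n'$ counts parameter changes at states other than $s^\circ$.

*Proof.* Let $g^\theta(s)=\sum_a\pi_\theta(a|s)g_i(s,a)$. The sums $\sum_{t<n}(P_\theta^tg^\theta-J_i(\theta))$ are bounded by $2\tau$. Any limit point $\chi$ of their Cesàro averages solves $\chi-P_\theta\chi=g^\theta-J_i(\theta)$. This gives the decomposition, and the first bound follows by telescoping. For the second, shift each $\chi_i^\theta$ to vanish at $s^\circ$ before telescoping. ∎

**Lemma 13.** Parts (a) and (b) assume Assumption 2.

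(a) If $y\le b+\frac\delta2\mathbf 1$ and $0\le t\le\frac\delta2$, then $f(y+t\mathbf 1)\ge f(y)-4t/\delta$.

(b) The function $f$ has a supergradient $-\lambda$ at $b$, with $\lambda\ge0$ and $\|\lambda\|_1\le2/\delta$.

(c) Suppose $f(b^0+2\delta\mathbf 1)\ge-1$. For all but a fraction $\eta$ of the thresholds $b\in b^0+[0,\delta]^m$,
$$\Delta_b(\varepsilon)\le\frac{24m}{\eta\delta^2}\varepsilon^2\quad\text{for all }\varepsilon\le\delta/2.$$
In particular, $\Delta_b(\varepsilon)=O(\varepsilon^2)$ for almost every $b$ satisfying Assumption 2.

*Proof.* (a) Use concavity, $f(y)\le1$ and $f(y+\frac\delta2\mathbf 1)\ge-1$.

(b) The function is finite near $b$, so a supergradient $-\lambda$ exists. Monotonicity gives $\lambda\ge0$. Moreover, $-1\le f(b+\delta\mathbf 1)\le1-\delta\|\lambda\|_1$.

(c) Fix all coordinates except the $i$th. On $(-\infty,b_i^0+3\delta/2)$, the slopes of $f$ in this coordinate lie in $[-4/\delta,0]$. Its negative second derivative there is a measure $\nu$ of mass at most $4/\delta$. The second difference is at most
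$$\varepsilon\,\nu\big((b_i-\varepsilon,b_i+\varepsilon)\big)\le2\varepsilon^2\nu^*(b_i),$$
where $\nu^*$ is the centered maximal function. The Hardy–Littlewood inequality states that $|\{\nu^*>t\}|\le3\nu(\mathbb R)/t$. Take $t=12m/(\eta\delta^2)$, and apply Fubini's theorem and a union bound over $i$. For the last claim, let $\eta\downarrow0$ and cover the thresholds by countably many such boxes. ∎

**Proof of Lemma 1.** (a) Call the intermediate points $\theta^{(t)}$. Let $u$ be a limit point of $(\theta^{(t)}-\theta)/(\kappa t)$ as $t\downarrow0$. Then $u\in\mathcal T(\theta)$, $\|u\|\le1$, and $\kappa\langle\nabla J_i(\theta),u\rangle=J_i(\theta')-J_i(\theta)$. Hence $J(\theta')\in\mathcal Y$. If $\Theta$ is compact, Lemma 10 with $\gamma\to\infty$ shows conversely that each point of $\mathcal Y$ is dominated by some $J(\theta')$.

For the softmax class with reference action $a_0$, the occupancy measures form a polytope. It is defined by the stationarity and normalization equations together with
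$$e^{-R}\nu(s,a_0)\le\nu(s,a)\le e^R\nu(s,a_0),\qquad\nu\ge0.$$
All policies have the same recurrent class, on which $\nu$ is bounded below by compactness. The inverse map $\theta_{s,a}=\ln(\nu(s,a)/\nu(s,a_0))$ is therefore Lipschitz there. Interpolate occupancies linearly and leave the logits of transient states unchanged. This verifies the hypothesis and shows that $f$ is the value of a linear program.

(b) The performance difference identity is $J_i^\pi-J_i(\theta)=\mathbb E_{\nu^\pi}A_i^\theta$. For $\pi\in\{\pi^*,\bar\pi\}$, Jensen's inequality gives
$$J_i^\pi-J_i(\theta)\le\sqrt{2\epsilon_{\rm bias}}+\big\langle\nabla J_i(\theta),F(\theta)^{-1}\mathbb E_{\nu^\pi}\nabla\log\pi_\theta\big\rangle.\tag{15}$$
The direction on the right does not depend on $i$ and has norm at most $G/\mu\le\kappa$. Hence $J^\pi-\sqrt{2\epsilon_{\rm bias}}\,\mathbf 1\in\mathcal Y$. The choice $\pi=\bar\pi$ gives Assumption 2. The choice $\pi=\pi^*$ and Lemma 13(a) give the bound on $f(b)$. ∎

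**Proof of Proposition 2.** Theorem 3.5 of Naskar et al. (2026) states the following. If $\phi:\mathbb R^d\to\mathbb R$ is differentiable and bounded below, and $\phi^*-\phi\le\epsilon_0+C_0\|\nabla\phi\|$ everywhere, then $\phi^*-\phi\le\epsilon_0$ everywhere. Applied to (15), it gives $J_0(\theta)\ge J_0^{\pi^*}-\sqrt{2\epsilon_{\rm bias}}$ for all $\theta$.

Let $T\ge3$. In attempt $j=1,2,\dots$, draw a standard Gaussian $\theta$. Play it until some window inside the attempt has violation above $j\ln T$. By continuity, a draw satisfies $J_1(\theta)\ge\delta/2$ with some probability $\alpha>0$.

For such a draw, Lemma 12 and Azuma–Hoeffding show that a given window of length $n$ has violation above $4\tau+x$ with probability at most
$$\exp\Big(-\frac{(x+n\delta/2)^2}{18\tau^2n}\Big)\le\exp\Big(-\frac{x\delta}{9\tau^2}\Big).$$
If $j\ge31\tau^2/\delta$, a union bound over $T^2$ windows shows that such a draw survives to time $T$ with probability at least $1/2$.

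The number $N$ of attempts is therefore stochastically dominated by $\lceil31\tau^2/\delta\rceil$ plus a geometric variable with parameter $\alpha/2$. By Lemma 12, the expected regret is at most $T\sqrt{2\epsilon_{\rm bias}}+4\tau\,\mathbb EN$. Also $W_T\le\sum_{j\le N}(j\ln T+1)$, which has mean $O(\log T)$. ∎

## Appendix H. Limitations and Future Work

Our optimality claims concern $T$ and $V$. We have not optimized the dependence on $m$, $\kappa$, $G$, $\tau$ or $\delta$. The benchmark $f(b)$ can be weak for policy classes with poor stationary points, and Assumption 2 is stronger than the mere existence of a strictly feasible parameter.

The lower bound applies to algorithms that play policies from the class. Without an anchor, we do not know the best order of the switching term $\Gamma$ when the frontier is flatter than quadratic. Finally, the budget $V$ is an input. Selecting automatically the smallest budget compatible with $\tilde O(\sqrt T)$ regret remains open.
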